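# Sharp middle-rank bounds for single-layer sum-of-squares conditional transports in linear Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional inverse Rosenblatt transports approximate the square root of a joint density of data and parameters by a tensor-train (TT). We ask how far the rank between the data block and the parameter block can be lowered, in a single layer, by allowing arbitrary signs, complex phases and sums of squares at a given Hellinger error $\varepsilon$. For linear Gaussian models we give sharp answers in two regimes. At fixed accuracy, with a growing number of sensitivity eigenvalues bounded away from zero, nothing is gained in the leading exponent. This exponent is explicit and exceeds the mutual information by a factor that can be arbitrarily large. At high accuracy, with eigenvalues $i^{-\alpha}$, $\alpha>1$, and in the worst case over the dimension, the optimal rank is $\varepsilon^{-\max(1,3-\alpha)/(\alpha-1)+o(1)}$, against $\varepsilon^{-2/(\alpha-1)+o(1)}$ for $L^2$ approximation of the square root. The first lower bound extends to nonlinear models with Gaussian noise whose projected outputs have a log-density with Hessian bounded below. It rests on a majorant inequality for Gaussian kernels in every Schatten class of order at least two.

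## 1. Introduction

In amortized Bayesian inference, the joint density $\pi$ of the data $Y\in\mathbb R^m$ and the parameter $\Theta\in\mathbb R^n$ is approximated once, and the approximation is then conditioned on each new observation. Cui, Dolgov and Zahm [1], building on [2, 3], do this with a TT $g\approx\sqrt\pi$ in which all data coordinates precede all parameter coordinates. The $L^2$ error of $g$ controls the Hellinger error
$$\mathcal D_{\rm H}(\pi,p)=\Big(\tfrac12\int(\sqrt\pi-\sqrt p)^2\Big)^{1/2}$$
of the density $p\propto g^2$. To lower the TT ranks, they reorder or rotate each block using two sensitivity matrices $H_Y$ and $H_\Theta$.

Such changes of variables leave the **middle rank**, which joins the two blocks, unchanged. One freedom remains, because the error depends on $g$ only through $|g|$. A TT with other signs or with complex phases may serve equally well, and so may a **sum of squares**. These formats remain nonnegative and can still be marginalized [4, 5]. We determine what this freedom is worth for linear Gaussian models. Let $\lambda_1,\dots,\lambda_d$ be the nonzero eigenvalues of $H_\Theta$.

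At **fixed accuracy**, the construction of [1] has the optimal exponent. If $d\to\infty$ with the $\lambda_i$ bounded away from zero, the smallest rank is $e^{(1+o(1))S}$ both for the square root and for general sums of squares, where
$$S=\sum_{i=1}^d\Big(\sqrt{1+\lambda_i}\;\operatorname{arsinh}\big(\lambda_i^{-1/2}\big)+\tfrac12\log\tfrac{\lambda_i}{4}\Big).\tag{1}$$
The lower bound is non-asymptotic and also holds for a class of nonlinear models.

At **high accuracy**, the rank can be improved. For $\lambda_i=i^{-\alpha}$ with $\alpha>1$, in the worst case over $d$, the exponent of $1/\varepsilon$ drops from $2/(\alpha-1)$ to exactly $\max(1,3-\alpha)/(\alpha-1)$. The gain is quadratic for $\alpha\ge2$, and the ratio of the two exponents tends to one as $\alpha\to1$.

Both results concern the middle rank of one layer. They do not cover compositions of layers, orderings that interleave data and parameters, or unsquared TT approximations of $\pi$.

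We now place these results in the literature. Rohrbach et al. [6] prove upper bounds on TT ranks of Gaussian densities. Glasser et al. [4] prove unbounded separations between real, complex and sum-of-squares formats for exact representation of particular discrete distributions. The rank we study is the positive semidefinite rank [7]. It is tied to the cost of generating correlations from a shared quantum state [8] and to the entanglement of purification [9]. The standard information-theoretic lower bound on its logarithm is the mutual information, see [10]. Related bounds in [11] use Rényi entropies of integer order. In our setting, order two gives exactly the mutual information, whereas (1) requires orders arbitrarily close to one.

The obstacle at non-integer orders is classical. Entrywise domination of matrices implies domination of Schatten norms of even order, but Peller and Simon showed that this fails at every other finite order [12]. We prove that it holds at every order above two when the dominating kernel is Gaussian. The scalar convolution analogue follows from Beckner's Hausdorff–Young inequality [13]. Our proof borrows the Gaussian tilts of stochastic localization [14], and its hypothesis resembles the Gaussian regularization in [15]. To our knowledge, the inequality and the two sharp bounds for sums of squares are new.

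Section 2 defines the ranks. Section 3 treats fixed accuracy and Section 4 treats high accuracy. Section 5 gives examples. The Appendix proves the lemmas.

## 2. From squared tensor-trains to sums of squares

Throughout, $Y=G(\Theta)+E$, where $G$ is measurable, $\Theta$ has a density, and $E\sim\mathcal N(0,I_m)$ is independent of $\Theta$. We write $\phi$ for the standard Gaussian density. A square-integrable kernel with values in $\mathbb C^{r\times r}$ is identified with its integral operator on $\mathbb C^r$-valued functions. Its Schatten norm $\|\cdot\|_{S_q}$ is the $\ell^q$ norm of its singular values. The Frobenius norm of a matrix is $\|\cdot\|_F$.

### 2.1. Sum-of-squares rank

A function $p$ is a **sum of squares of rank $r$** if
$$p(y,\theta)=\operatorname{tr}\big(P(y)Q(\theta)\big)$$
for measurable, Hermitian positive semidefinite $r\times r$ matrices $P$ and $Q$. This includes $|g|^2$ for any real or complex TT $g$ of middle rank $r$, as well as the nonnegative and locally purified TTs of [4]. Ranks add under sums and multiply under products.

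For integrable $p$, the kernel $\Phi=P^{1/2}Q^{1/2}$ has operator rank at most $r$ and satisfies $\|\Phi(y,\theta)\|_F^2=p(y,\theta)$. Its singular value decomposition $\Phi=\sum_ad_au_a(y)v_a(\theta)^*$ gives
$$p=\sum_{a,b\le r}d_ad_b\,(u_b^*u_a)(y)\,(v_a^*v_b)(\theta),\tag{2}$$
with marginals $\sum_ad_a^2|u_a|^2$ and $\sum_ad_a^2|v_a|^2$. Thus $P$ and $Q$ can be chosen integrable. In particular, marginalizing or adding independent noise within either block does not increase the rank.

For $0<\varepsilon<1$, let $r_{\rm sos}(\varepsilon)$ be the least rank of a sum-of-squares density $p$ with $\mathcal D_{\rm H}(\pi,p)\le\varepsilon$. Let $r_{\rm TT}(\varepsilon)$ be the least rank of a scalar kernel $g$ with $\|\sqrt\pi-g\|_{L^2}\le\varepsilon$. Up to a factor $\sqrt2$ in the tolerance, this is the criterion used in [1]. The truncated singular value decomposition $g$ is optimal for it and satisfies $\int\sqrt\pi\,|g|/\|g\|_{L^2}\ge\sqrt{1-\varepsilon^2}$. Hence $r_{\rm sos}(\varepsilon)\le r_{\rm TT}(\varepsilon)$.

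**Remark 1 (Posterior error).** If $p$ has rank $r$ and $p_Y>0$, rescaling $P(y)$ shows that $\pi_Y\,p_{\Theta|Y}$ also has rank $r$. Its squared Hellinger distance to $\pi$ is $\mathbb E\,\mathcal D_{\rm H}(\pi_{\Theta|Y},p_{\Theta|Y})^2$. Our lower bounds therefore also hold when only the mean squared posterior error is required to be at most $\varepsilon^2$.

### 2.2. Linear Gaussian models

In the **linear model**, $G$ is a matrix and $\Theta\sim\mathcal N(0,I_n)$. The sensitivity matrices of [1] are $H_Y=GG^\top$ and $H_\Theta=G^\top G$. After linear changes of variables within each block, $\pi$ consists of $d$ independent pairs of standard Gaussians with correlations
$$c_i=\sqrt{\lambda_i/(1+\lambda_i)}=1/\cosh w_i,\qquad w_i=\operatorname{arsinh}\big(\lambda_i^{-1/2}\big).\tag{3}$$
The remaining coordinates are independent and affect neither rank.

We use Mehler's formula in the following form. Let $a>0$, let $c$ be purely imaginary or real with $|c|<a$, and put $\omega=\sqrt{a^2-c^2}$. Then
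$$\phi(0)\,e^{-a(x^2+x'^2)/2+cxx'}=(a+\omega)^{-1/2}\sum_{k\ge0}\Big(\frac{c}{a+\omega}\Big)^kh_k(x)h_k(x'),\tag{4}$$
where the $h_k$ are the orthonormal Hermite functions with $h_0\propto e^{-\omega x^2/2}$. The singular values of $\sqrt\pi$ are therefore given by
$$\sigma_k^2=\prod_{i=1}^d(1-e^{-2w_i})e^{-2w_ik_i},\qquad k\in\mathbb N_0^d.\tag{5}$$
The singular functions are products of univariate functions. So, after the rotation of [1], keeping $r$ terms bounds *all* TT ranks by $r$.

If $k$ is drawn with probability $\sigma_k^2$, then $-\log\sigma_k^2$ has mean $S$ as in (1) and variance
$$V=\sum_{i=1}^d(w_i/\sinh w_i)^2\le d.\tag{6}$$

## 3. Fixed accuracy

### 3.1. A Gaussian majorant inequality

The lower bound of this section needs only the following condition.

**Assumption A.** There are $\lambda_1,\dots,\lambda_d>0$ and $A\in\mathbb R^{m\times d}$ with orthonormal columns such that $A^\top G(\Theta)$ has a positive density $\mu$ for which $\log\mu(z)+\sum_iz_i^2/(2\lambda_i)$ is convex.

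Under this assumption, we define $S,c_i,w_i,\sigma_k,V$ by (1), (3), (5) and (6). The linear model satisfies it with the eigenvalues of $H_\Theta$. So does $G(\theta)=G_1\theta'+G_2(\theta'')$, with the nonzero eigenvalues of $G_1G_1^\top$, if $\Theta'$ is standard Gaussian and independent of $\Theta''$. Here $G_2$ is arbitrary, because mixtures of log-convex functions are log-convex.

**Proposition 1.** *Let Assumption A hold and let $\gamma>1$. Every kernel $\Psi$ with values in square complex matrices and with $\|\Psi(y,\theta)\|_F\le\sqrt{\pi(y,\theta)}$ satisfies*
$$\|\Psi\|_{S_{2\gamma}}^{2\gamma}\le\sum_k\sigma_k^{2\gamma}=\prod_{i=1}^d\frac{(1-e^{-2w_i})^\gamma}{1-e^{-2\gamma w_i}}.\tag{7}$$
*In the linear model, equality holds for $\Psi=\sqrt\pi$.*

The proof is given in Section 3.3.

### 3.2. The rank bound

**Proposition 2.** *Let $0<\varepsilon<1$ and $\ell=-2\log(1-\varepsilon^2)$. Under Assumption A,*
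$$\log r_{\rm sos}(\varepsilon)\ge S-\sqrt{2\ell V}-\ell.\tag{8}$$
*In the linear model we also have $\log r_{\rm TT}(\varepsilon)\le S+\sqrt V/\varepsilon$. Hence, for fixed $\varepsilon$ and linear models with $S\to\infty$ and $V=o(S^2)$, both $\log r_{\rm sos}(\varepsilon)$ and $\log r_{\rm TT}(\varepsilon)$ equal $(1+o(1))S$.*

The last two conditions hold whenever $d\to\infty$ and the $\lambda_i$ stay bounded away from zero. The tolerance may be any fixed number below one, so even a very rough approximation needs the full exponent $S$.

### 3.3. Proofs of Proposition 1 and Proposition 2

We use three lemmas, which are proved in Appendix A. Fix $\gamma>1$ and define $j:[1,\infty)\to\mathbb R$ by
$$j(\cosh w)=\frac{\sinh((\gamma-1)w)}{\sinh(\gamma w)}=\cosh w-\sinh w\coth(\gamma w),\qquad j(1)=1-1/\gamma .$$

**Lemma 1.** *The function $j$ is positive, decreasing and convex.*

For an invertible matrix $K$ and Hermitian matrices $X$ and $X'$, put
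$$\langle X\rangle=\frac{\operatorname{tr}((KK^*)^\gamma X)}{\operatorname{tr}(KK^*)^\gamma},\qquad\langle X'\rangle'=\frac{\operatorname{tr}((K^*K)^\gamma X')}{\operatorname{tr}(K^*K)^\gamma},$$
and $\mathcal V(X,X')=\langle X^2\rangle-\langle X\rangle^2+\langle X'^2\rangle'-(\langle X'\rangle')^2$.

**Lemma 2.** *Let $f(u,v)=\log\|e^{uX}Ke^{vX'}\|_{S_{2\gamma}}$. Then $\nabla f(0)=(\langle X\rangle,\langle X'\rangle')$. For $\xi>1$, put $\kappa=1-j'(\xi)$ and $\tilde\kappa=j(\xi)-\xi j'(\xi)$. Then $0\le\tilde\kappa\le\kappa$, and at the origin*
$$\kappa(f_{uu}+f_{vv})-2\tilde\kappa f_{uv}\ge2\,\mathcal V(X,X').$$

**Lemma 3.** *A probability density proportional to $e^{-bx^2+U(x)}$, with $b>0$ and $U:\mathbb R\to\mathbb R$ convex, has variance at least $1/(2b)$.*

*Proof of Proposition 1.* We multiply the kernel by Gaussian windows of decreasing width and apply a maximum principle over the position of the window.

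**Step 1: the tilted density.** Put $x=A^\top y/\sqrt2$ and $x_i'=\sqrt{(1+1/\lambda_i)/2}\,(A^\top G(\theta))_i$. Under $\pi$, the pair $(x,x')$ has density proportional to
$$\exp\Big(-|x|^2-|x'|^2+2\sum_ic_ix_ix_i'+U(x')\Big)$$
with $U$ convex. For $t>0$ and $\zeta=(u,v)\in\mathbb R^{2d}$, define
$$e_{t,\zeta}=\exp\big(u\cdot x+v\cdot x'-\tfrac t2(|x|^2+|x'|^2)\big),\qquad F_0(t,\zeta)=\tfrac12\log\mathbb E_\pi e_{t,\zeta}^2 .$$
Let $\Sigma^i$ be the covariance of $(x_i,x_i')$ under the probability measure proportional to $e_{t,\zeta}^2\pi$. The Hessian of $F_0$ in $(u_i,v_i)$ is $2\Sigma^i$, and
$$\partial_tF_0+\tfrac12|\nabla F_0|^2=-\tfrac12\sum_i\operatorname{tr}\Sigma^i.\tag{9}$$

Write $a=1+t$, $\omega_i=(a^2-c_i^2)^{1/2}$ and $\xi_i=a/c_i=\cosh w_i(t)$. Given $x'$, the tilted variable $x_i$ is Gaussian with mean $(c_ix_i'+u_i)/a$ and variance $1/(2a)$. The log-density of $x'$ is therefore $-\sum_i\omega_i^2x_i'^2/a$ plus a convex function. Lemma 3, applied conditionally on the other coordinates of $x'$, shows that $\operatorname{Var}x_i'=a/(2\omega_i^2)+\Delta_i$ with $\Delta_i\ge0$. Consequently
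$$\operatorname{tr}\Sigma^i=\frac a{\omega_i^2}+\Delta_i(1+\xi_i^{-2}),\qquad\Sigma^i_{12}=\frac{c_i}{2\omega_i^2}+\frac{\Delta_i}{\xi_i}.\tag{10}$$

Finally, define
$$\Gamma(t)=\sum_i\Big(\tfrac12\log(1-e^{-2w_i(t)})-\tfrac1{2\gamma}\log(1-e^{-2\gamma w_i(t)})\Big).$$
Since $w_i'(t)=1/\omega_i$, we have $\Gamma'(t)=\frac12\sum_ic_ij(\xi_i)/\omega_i^2$. Also $\Gamma(t)\to0$ as $t\to\infty$, and (7) states that $\log\|\Psi\|_{S_{2\gamma}}\le\Gamma(0)$.

**Step 2: a maximum principle for matrices.** Let $K$ be any invertible matrix. Let $X_i,X_i'$, $i\le d$, be real diagonal matrices with entries in $[-B,B]$. Put
$$K_{t,\zeta}=e^{\sum_i(u_iX_i-tX_i^2/2)}\,K\,e^{\sum_i(v_iX_i'-tX_i'^2/2)},\qquad F=\log\|K_{t,\zeta}\|_{S_{2\gamma}}.$$
The gradient formula of Lemma 2, applied at $K_{t,\zeta}$, gives
$$\partial_tF+\tfrac12|\nabla F|^2=-\tfrac12\sum_i\mathcal V(X_i,X_i').\tag{11}$$

Fix $0<\tau<T$. We have $F\le\log\|K\|_{S_2}+B|\zeta|_1$. The density of $(x,x')$ is positive, so integrating over a distant cube in the orthant of $\zeta$ gives $F_0\ge(B+1)|\zeta|_1-C$ for $t\in[\tau,T]$. Thus $M(t)=\max_\zeta(F-F_0)$ is attained in a fixed compact set and is continuous on $[\tau,T]$.

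At a maximizer, $\nabla F=\nabla F_0$ and $\nabla^2F\preceq\nabla^2F_0$. Apply Lemma 2 with $\xi=\xi_i$. The matrix with diagonal entries $\kappa$ and off-diagonal entries $-\tilde\kappa$ is positive semidefinite, so
$$\mathcal V(X_i,X_i')\le\kappa\operatorname{tr}\Sigma^i-2\tilde\kappa\,\Sigma^i_{12}.$$
Substituting (10) and using Lemma 1, we obtain
$$\operatorname{tr}\Sigma^i-\mathcal V(X_i,X_i')\ge\frac{c_ij(\xi_i)}{\omega_i^2}+\Delta_i\Big(\frac{2j(\xi_i)}{\xi_i}-j'(\xi_i)(1-\xi_i^{-2})\Big)\ge\frac{c_ij(\xi_i)}{\omega_i^2}.$$
By (9) and (11), $\partial_t(F-F_0)\ge\Gamma'(t)$ at the maximizer. The continuous function $M-\Gamma$ therefore has nonnegative lower right Dini derivative, and
$$M(\tau)\le M(T)+\Gamma(\tau)-\Gamma(T).\tag{12}$$

**Step 3: passage to kernels.** Let $\Psi_B$ be the restriction of $\Psi$ to $\{y:|x|_\infty\le B\}\times\{\theta:|x'|_\infty\le B\}$. For $h>0$, choose equally many disjoint sets of finite positive measure in the two factors, on each of which $x$, respectively $x'$, varies by at most $h$. By density of step functions, we can choose them so that some kernel, constant on their products and zero elsewhere, is within $h$ of $\Psi_B$ in $L^2$.

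In the bases of normalized indicator functions this kernel is a square matrix $K$, which we may take invertible after a small perturbation. Freezing $x$ and $x'$ at one point of each set defines $X_i$ and $X_i'$. As $h\to0$, the kernel $K_{t,\zeta}$ converges to $e_{t,\zeta}\Psi_B$ in $S_2$, locally uniformly in $\zeta$. Moreover,
$$\|e_{t,\zeta}\Psi_B\|_{S_{2\gamma}}\le\|e_{t,\zeta}\Psi_B\|_{S_2}\le e^{F_0(t,\zeta)},$$
and $F-F_0\to-\infty$ as $|\zeta|\to\infty$, uniformly in small $h$. Hence $\limsup_{h\to0}M(T)\le0$. Evaluating at $\zeta=0$ on the left of (12) gives
$$\log\|e_{\tau,0}\Psi_B\|_{S_{2\gamma}}\le F_0(\tau,0)+\Gamma(\tau)-\Gamma(T).$$
Letting $B\to\infty$, $\tau\to0$ and $T\to\infty$ proves (7). The equality case is (5). $\square$

*Proof of Proposition 2.* Let $p$ have rank $r$ with $\mathcal D_{\rm H}(\pi,p)\le\varepsilon$, and let $\Phi$ be as in Section 2.1, so that $\|\Phi\|_{S_2}=1$. Put $\Psi=\sqrt{\pi/p}\,\Phi$ where $p>0$, and $\Psi=0$ elsewhere. Hölder's inequality for singular values gives
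$$1-\varepsilon^2\le\int\sqrt{\pi p}=\langle\Psi,\Phi\rangle_{S_2}\le r^{\frac12-\frac1{2\gamma}}\|\Psi\|_{S_{2\gamma}}.$$

The function $\gamma\mapsto\log\sum_k\sigma_k^{2\gamma}$ vanishes at $\gamma=1$ and has derivative $-S$ there. Its second derivative is $\sum_i(w_i/\sinh\gamma w_i)^2\le V$ for $\gamma\ge1$. Proposition 1 with $\gamma=1+\delta$ thus yields
$$-(1+\delta)\ell\le\delta\log r-\delta S+\delta^2V/2 .$$
The choice $\delta=\sqrt{2\ell/V}$ proves (8).

In the linear model, keep the terms with $-\log\sigma_k^2\le S+\sqrt V/\varepsilon$. There are at most $e^{S+\sqrt V/\varepsilon}$ of them. By Chebyshev's inequality, the discarded $\sigma_k^2$ sum to at most $\varepsilon^2$. $\square$

## 4. High accuracy

### 4.1. Sharp rates under algebraic decay

The dimension reduction of [1] relies on decay of the sensitivity eigenvalues. We now fix the decay and let the tolerance tend to zero. For the linear models with $\lambda_i=i^{-\alpha}$, $i\le d$, let $\bar r_{\rm TT}$ and $\bar r_{\rm sos}$ be the suprema of $r_{\rm TT}$ and $r_{\rm sos}$ over $d$.

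**Proposition 3.** *Let $\alpha>1$. As $\varepsilon\to0$,*
$$\bar r_{\rm TT}(\varepsilon)=\varepsilon^{-\frac2{\alpha-1}+o(1)},\qquad\bar r_{\rm sos}(\varepsilon)=\varepsilon^{-\frac{\max(1,\,3-\alpha)}{\alpha-1}+o(1)}.$$

The first rate is a routine consequence of (5) and is included for comparison. To attain the second, we use a squared kernel of accuracy about $\sqrt\varepsilon$ and fold the remaining correction into rectangular matrices. Matrices of size $r$ that carry about $r^2$ coordinates also appear in exact factorizations, see [10]. Our construction controls only the middle rank, and we make no claim about the cost of evaluating its factors.

### 4.2. Proof of Proposition 3

We work with the standardized pairs $(x_i,x_i')$ of Section 2.2. Let $\rho=\phi\otimes\phi$, and let $\|\cdot\|_q$ be the norm of $L^q(\rho)$. We have $\pi/\rho=\prod_iL_i$, where $L_i$ is the density ratio of the $i$-th pair. The following lemmas are proved in Appendix B.

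**Lemma 4.** *There is an absolute constant $b_0>0$ with the following property. Let $\pi$ consist of $N$ pairs with common correlation $c\in(0,\frac12]$, where $Nc^2\le1$. Let $p$ be a sum-of-squares density of rank $r$ with $\mathcal D_{\rm H}(\pi,p)\le b_0c\sqrt N$. Then $r\log(2r)\ge b_0cN^{3/2}$. If $Nc\le1$, then also $r^2\ge N/2$.*

**Lemma 5.** *Let $s\in\mathbb R$, $q\ge2$ and $0<\beta<(\alpha-1)/2$. For every sufficiently large $i_0$ there is $C$ such that the following holds for all $d$, with $L=\prod_{i_0<i\le d}L_i$. We have $\|L^s\|_q\le C$, and for each $M\ge1$ some scalar kernel of rank at most $CM$ is within $CM^{-\beta}$ of $L^s$ in $L^q(\rho)$.*

For $q\ge2$, let $\nu_q(K)$ be the infimum of $\|\,|f|\,\|_q\,\|\,|f'|\,\|_q$ over factorizations $K(x,x')=\langle f(x),f'(x')\rangle$ through real $\ell^2$. Concatenating balanced factorizations shows that $\nu_q$ is countably subadditive. Taking tensor products gives $\nu_q(KK')\le\nu_{2q}(K)\nu_{2q}(K')$.

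If $K$ has rank $N$, we may take $f$ and $f'$ in $\mathbb R^N$. To see this, project $f$ onto the closed span of the essential range of $f'$, and then project $f'$ onto the corresponding span for the new $f$. The next lemma is a form of Lewis's change of density [16].

**Lemma 6.** *If $K\in L^q(\rho)$ is real and has rank $N$, then $\nu_q(K)\le\sqrt N\,\|K\|_q$.*

**Lemma 7.** *Let $k\le r$ and $kr\ge3$. Apply a Haar random orthogonal map of $\mathbb R^{kr}$ to two unit vectors with inner product $c$, and reshape the results into $k\times r$ matrices $u$ and $u'$. Then, with an absolute constant $C$,*
$$\Big(\mathbb E\big(r\|uu'^\top\|_F^2-1\big)^2\Big)^{1/2}\le C\,\frac{1+c^2r}{k}.$$

*Proof of Proposition 3.* **The square root.** We have $e^{-w_i}\asymp i^{-\alpha/2}$. For $2/\alpha<\tau<2$, formula (5) gives $\sum_k\sigma_k^\tau\le C$ uniformly in $d$. Keeping the singular values above a threshold $\vartheta$ uses at most $C\vartheta^{-\tau}$ terms and leaves squared error at most $C\vartheta^{2-\tau}$. Letting $\tau\downarrow2/\alpha$ gives the upper rate.

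Conversely, if $d\ge2r$, the first $2r$ unit multi-indices have $\sigma_k^2\ge C^{-1}r^{-\alpha}$. Rank $r$ then leaves squared error at least $C^{-1}r^{1-\alpha}$.

**The lower bound for sums of squares.** Take $d=N$ and add noise to $x$ to lower every correlation to $c=c_N\le N^{-\alpha/2}$. This increases neither the rank nor the Hellinger error. Choose the largest $N$ with $b_0c_N\sqrt N\ge\varepsilon$, so that $N\asymp\varepsilon^{-2/(\alpha-1)}$. Lemma 4 gives $r\log(2r)\ge C^{-1}N^{(3-\alpha)/2}$, and it gives $r\ge\sqrt{N/2}$ when $\alpha\ge2$. This is the claimed lower rate.

**The construction: parameters.** Fix $0<\beta<(\alpha-1)/2$ with $\beta\ne\frac12$, a small $\eta>0$, and an integer $J\ge\max(2,2\beta/\eta)$. Put $q=4J$. Choose $i_0$ so that Lemma 5 holds with exponent $2q$ for all $s\in\frac12\mathbb Z\cap[-2J,1]$.

By (5), the first $i_0$ pairs can be approximated to accuracy $\varepsilon$ with rank $O(\log(1/\varepsilon))^{i_0}$. Under products, ranks multiply and Hellinger errors at most add. It therefore suffices to approximate $L\rho$. Constants below are independent of $d$ and $M$.

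Put $\chi=\max(1,2-2\beta)$. For a large power of two $M$, set
$$\delta=M^{-\eta},\quad B=M^{\chi/2-\beta}\delta^{-2},\quad r=\lceil M^\chi\delta^{-6}\rceil,\quad k=\lceil M^{2-\chi}\rceil,\quad\delta'=\frac{kB^2}{4\delta r}.$$
Then $k\le r$ and $\delta'/k\le\delta M^{-2\beta}/4$. Since $k\le2M^{2\beta}$, we also have $\delta'\le\delta$.

**The squared part.** Folding will add the constant $\delta+\delta'$, so we subtract it first. The truncated binomial series
$$H=\sum_{l<J}\binom{1/2}{l}(-\delta-\delta')^lL^{1/2-l}$$
satisfies
$$H^2=L-\delta-\delta'+\sum_{l=J}^{2J-2}a_l(\delta+\delta')^lL^{1-l},\tag{13}$$
with coefficients $a_l$ depending only on $J$. For $K=H$ or one of the powers of $L$ above, let $K^{[M]}$ be the approximant supplied by Lemma 5. Define
$$g=H^{[M]},\qquad R=L^{[M^2]}-\delta-\delta'-g^2 .$$
The rank of $g$ is at most $CM$, and that of $R$ is at most $CM^2$. We can write
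$$R=(L^{[M^2]}-L)+(L-\delta-\delta'-H^2)+(H-g)(H+g).\tag{14}$$
Since $\delta^J\le M^{-2\beta}$, this gives $\|R\|_q\le CM^{-\beta}$. We claim that
$$\nu_q(R)\le CM^{\chi/2-\beta}.\tag{15}$$

Lemma 6 gives $\nu_{2q}(K^{[2N]}-K^{[N]})\le CN^{1/2-\beta}$ for every $N\ge1$. If $\beta<\frac12$, summing over powers of two gives $\nu_{2q}(K^{[N]})\le CN^{1/2-\beta}$. The definition of $R$ then yields $\nu_q(R)\le CM^{1-2\beta}$. If $\beta>\frac12$, summing gives $\nu_{2q}(K)\le C$ and $\nu_{2q}(K-K^{[N]})\le CN^{1/2-\beta}$. Then (13) and (14) yield $\nu_q(R)\le CM^{1/2-\beta}$. This proves (15).

**Folding the remainder.** For large $M$, the rank of $R$ is at most $kr-2$. Choose a balanced factorization $R=\langle f,f'\rangle$ in $\mathbb R^{kr-2}$ that satisfies (15) up to a constant. Replace $f$ by zero where $|f|^2>B$, and do the same for $f'$. By Markov's inequality, the new inner product $\tilde R$ differs from $R$ only on a set $\mathcal B$ with
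$$\rho(\mathcal B)\le C\delta^q\le CM^{-8\beta},$$
and $\tilde R=0$ there. Use one extra coordinate for $f$ and another for $f'$ to make both squared lengths exactly $B$.

Apply one Haar random orthogonal map to both vectors and reshape them into $k\times r$ matrices $X(x)$ and $X'(x')$. Then $\operatorname{tr}(XX'^\top)=\tilde R$. Define
$$\hat p=g^2+\Big\|\sqrt{\delta/k}\;I_k+\tfrac12\sqrt{k/\delta}\;X(x)X'(x')^\top\Big\|_F^2 .$$
The matrix inside the norm is a product of a $k\times(k+r)$ function of $x$ and a $(k+r)\times k$ function of $x'$. So $\hat p\rho$ is a sum of squares of rank at most $CM+k+r\le CM^{\chi+6\eta}$.

With $W=r\|XX'^\top\|_F^2/B^2$, expanding the square gives
$$\hat p=g^2+\delta+\tilde R+\delta'W=L^{[M^2]}-R\,\mathbf 1_{\mathcal B}+\delta'(W-1).$$
By Lemma 7, the root mean square of the last term at each point is at most $C(M^{-2\beta}+R^2/\delta)$. Since $(\sqrt{\hat p}-\sqrt L)^2\le(\hat p-L)^2/L$, we obtain
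$$\mathbb E\,\|\sqrt{\hat p}-\sqrt L\|_2^2\le C\int\frac{(L^{[M^2]}-L)^2+R^2\mathbf 1_{\mathcal B}+M^{-4\beta}+R^4\delta^{-2}}{L}\,\mathrm d\rho\le CM^{-4\beta+2\eta}.$$
The last step is Hölder's inequality with $\|L^{-1}\|_2\le C$, $\|R\|_8\le CM^{-\beta}$ and the bound on $\rho(\mathcal B)$.

Fix an orthogonal map that attains this bound. Normalizing $\hat p\rho$ at most doubles the $L^2$ error of its square root. We thus obtain Hellinger error $CM^{-2\beta+\eta}$ with rank $CM^{\chi+6\eta}$. As $\eta\to0$ and $\beta\uparrow(\alpha-1)/2$, the exponent $(\chi+6\eta)/(2\beta-\eta)$ tends to $\max(1,3-\alpha)/(\alpha-1)$. $\square$

## 5. Examples

**Comparison with mutual information.** In the linear model,
$$I(Y;\Theta)=\tfrac12\sum_i\log(1+\lambda_i)=-\log\sum_k\sigma_k^4 .$$
This is the exponent delivered by the classical case $\gamma=2$ of (7). It is the Rényi entropy of order two of (5), whereas $S$ is the Shannon entropy, so $S$ is strictly larger. For equal eigenvalues $\lambda\to0$, the ratio $S/I(Y;\Theta)$ grows like $\frac12\log(1/\lambda)$. The table evaluates the closed formulas for equal eigenvalues and $\varepsilon=0.1$.

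| $d$ | $\lambda$ | $I(Y;\Theta)$ | $S$ | $V$ | lower bound (8) on $\log r_{\rm sos}$ |
|---|---|---|---|---|---|
| 100 | 1 | 34.7 | 55.3 | 77.7 | 53.5 |
| 1000 | 0.01 | 4.98 | 17.4 | 89.9 | 15.5 |

In the second row $e^{I(Y;\Theta)}$ is about $145$, yet every sum of squares with Hellinger error $0.1$ has rank above $5\times10^6$.

**Algebraic decay.** For $\alpha=\frac32$, $2$ and $3$, the square root needs rank exponents $4$, $2$ and $1$. The optimal exponents for sums of squares are $3$, $1$ and $\frac12$.

## Appendix A. Proofs of the lemmas in Section 3

### A.1. Proof of Lemma 1

Put $s=w^2$. The product formula for $\sinh$ writes $j$ as $1-1/\gamma$ times a product of factors
$$\frac{1+(\gamma-1)^2b_ks}{1+\gamma^2b_ks},\qquad b_k>0.$$
Each factor is positive, decreasing and convex in $s\ge0$, and products preserve these properties. The map $\cosh w\mapsto s$ is increasing and concave, because its inverse $s\mapsto\cosh\sqrt s$ is increasing and convex. A decreasing convex function of a concave function is convex. $\square$

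### A.2. Proof of Lemma 2

After a singular value decomposition and a rescaling, we may assume $K=D=\operatorname{diag}(d_a)>0$ with $\operatorname{tr}D^{2\gamma}=1$. Put $A=uX$, $B=vX'$ and $W(s)=e^{sA}De^{2sB}De^{sA}$. Then $2\gamma f(su,sv)=\log\operatorname{tr}W(s)^\gamma$. At $s=0$,
$$W'_{ab}=(d_a^2+d_b^2)A_{ab}+2d_ad_bB_{ab},$$
$$W''=A^2D^2+D^2A^2+2AD^2A+4DB^2D+4ADBD+4DBDA .$$
The first formula gives the gradient. Subtracting multiples of the identity from $X$ and $X'$ changes $f$ by a linear function, so we now assume $\langle X\rangle=\langle X'\rangle'=0$.

The divided-difference formula for derivatives of matrix functions gives
$$(\operatorname{tr}W^\gamma)''=\gamma\operatorname{tr}(D^{2\gamma-2}W'')+\gamma\sum_{a,b}\frac{d_a^{2\gamma-2}-d_b^{2\gamma-2}}{d_a^2-d_b^2}\,|W'_{ab}|^2,$$
with limits understood when $d_a=d_b$. Symmetrize in $(a,b)$ and write $w=\log(d_a/d_b)$. The $(a,b)$ term is $4\gamma(d_ad_b)^\gamma$ times
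$$\cosh((\gamma-1)w)\big(\cosh w\,|A_{ab}|^2+2\operatorname{Re}A_{ab}\overline{B_{ab}}\big)+\cosh(\gamma w)|B_{ab}|^2+\frac{\sinh((\gamma-1)w)}{\sinh w}\,\big|\cosh w\,A_{ab}+B_{ab}\big|^2 .$$
By the addition formulas, this expression equals
$$\frac{\sinh(\gamma w)}{\sinh w}\Big(\cosh w\,(|A_{ab}|^2+|B_{ab}|^2)+2\operatorname{Re}A_{ab}\overline{B_{ab}}\Big).$$
With $\xi_{ab}=\cosh w$, the second derivative of $f$ in the direction $(u,v)$ is therefore
$$\sum_{a,b}(d_a^{2\gamma}+d_b^{2\gamma})\,\frac{\xi_{ab}(u^2|X_{ab}|^2+v^2|X'_{ab}|^2)+2uv\operatorname{Re}X_{ab}\overline{X'_{ab}}}{\xi_{ab}-j(\xi_{ab})}.$$

By Lemma 1, $\tilde\kappa\ge0$, and for every $z\ge1$,
$$\kappa z-\tilde\kappa=z-j(\xi)-j'(\xi)(z-\xi)\ge z-j(z)>0.$$
Taking $z=1$ gives $\tilde\kappa\le\kappa$. Taking $z=\xi_{ab}$ and using $2\operatorname{Re}X_{ab}\overline{X'_{ab}}\le|X_{ab}|^2+|X'_{ab}|^2$ gives
$$\kappa(f_{uu}+f_{vv})-2\tilde\kappa f_{uv}\ge\sum_{a,b}(d_a^{2\gamma}+d_b^{2\gamma})(|X_{ab}|^2+|X'_{ab}|^2)=2\,\mathcal V(X,X').\qquad\square$$

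### A.3. Proof of Lemma 3

This is a form of the Cramér–Rao inequality. Assume the variance is finite, and translate so that the density $f$ has mean zero. The translation changes $U$ by a shift and an affine function. If $z$ is a subgradient of $U$ at $0$, then almost everywhere
$$(xf)'=(1-2bx^2+xU'(x))f\ge(1-2bx^2+zx)f .$$
Since $xf$ is integrable, it tends to zero along some sequences going to $\pm\infty$. Integrating between them gives $0\ge1-2b\operatorname{Var}x$. $\square$

## Appendix B. Proofs of the lemmas in Section 4

### B.1. Proof of Lemma 4

Constants in this proof are absolute. Put $\varepsilon=b_0c\sqrt N$.

**Bounded marginals.** Where the $x$-marginal $p_x$ exceeds $4\phi$, we have $p_x\le4(\sqrt{p_x}-\sqrt\phi)^2$. This set therefore has $p$-mass at most $8\varepsilon^2$. Removing it and the corresponding set of $x'$ gives a sum of squares $\tilde p$ of rank $r$, with mass at most one, marginals at most $4\phi$, and $\|\tilde p-\pi\|_{L^1}\le C\varepsilon$.

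Write $\tilde p$ as in (2), keeping only positive $d_1\ge d_2\ge\cdots$ and setting later $d_a$ to zero. Then $\sum_ad_a^2\le1$, and the Cauchy–Schwarz inequality gives
$$\sum_{a,b}d_ad_b\int\frac{|u_b^*u_a|^2}\phi\le\int\frac{(\sum_ad_a^2|u_a|^2)(\sum_a|u_a|^2)}\phi\le4r .$$
The same holds for the $v_a$. So the kernel $\tilde p/\rho$ has trace norm at most $4r$ on $L^2(\phi)$.

**First moments.** Put $m_{ab}=\int x\,u_b^*u_a\in\mathbb C^N$ and $T_l=\sum_{a,b\le l}|m_{ab}|^2$. We claim that
$$T_l\le2l\log(4/d_l^2).\tag{16}$$
The matrix function $f=(u_b^*u_a)_{a,b\le l}/\phi$ satisfies $0\preceq f\preceq(4/d_l^2)I$ and $\mathbb E_\phi f=I$. Put $A_i=\mathbb E_\phi[x_if]$ and $Z=\sum_i(x_iA_i-A_i^2/2)$, so that $T_l=\sum_i\operatorname{tr}A_i^2$.

For Hermitian $Z_0$ and $A_i$, the Gaussian trace inequality [17, Corollary 3.3 and Lemma 4.3] states that
$$\mathbb E_\phi\operatorname{tr}e^{Z_0+\sum_ix_iA_i}\le\operatorname{tr}e^{Z_0+\sum_iA_i^2/2}.$$
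Hence $\mathbb E_\phi\operatorname{tr}e^Z\le l$. Taking expectations in Klein's inequality $\operatorname{tr}(fZ)\le\operatorname{tr}(f\log f-f+e^Z)$ proves (16).

Summation by parts, followed by concavity and $\sum_ld_l\le\sqrt r$, now gives
$$\sum_{a,b}d_{\max(a,b)}|m_{ab}|^2=\sum_l(d_l-d_{l+1})T_l\le2\sum_l\int_0^{d_l}\log(4/s^2)\,\mathrm ds\le C\sqrt r\log(2r).$$
The same bound holds for $m'_{ab}=\int x'\,v_a^*v_b$.

Let $a_0=\lfloor N/(4r)\rfloor$. Let $\Pi$ project onto the orthogonal complement of the real and imaginary parts of all $m_{ab}$ with $a\le a_0$. Its rank $N'$ is at least $N/2$. Since $m_{ba}=\overline{m_{ab}}$ and $d_{a_0+1}\le2\sqrt{r/N}$,
$$\Big|\int\langle\Pi x,x'\rangle\,\tilde p\Big|\le\sum_{a,b>a_0}d_ad_b\,\frac{|m_{ab}|^2+|m'_{ab}|^2}2\le\frac{Cr\log(2r)}{\sqrt N}.\tag{17}$$

**A bounded test function.** Put $t=N'^{-1/2}$ and $\psi=\sin(t\langle\Pi x,x'\rangle)$. We have
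$$\mathbb E_\pi e^{\mathrm it\langle\Pi x,x'\rangle}=\big(1+(1-c^2)t^2-2\mathrm ict\big)^{-N'/2}.$$
This number has modulus at least $e^{-2}$, and its argument lies in $[c\sqrt{N'}/4,\,c\sqrt{N'}]\subset(0,1]$. So $\mathbb E_\pi\psi\ge C^{-1}c\sqrt N$. For small $b_0$, it follows that
$$\int\psi\,\tilde p\ge C^{-1}c\sqrt N.\tag{18}$$

Use orthonormal coordinates on the range of $\Pi$, and apply (4) with $a=\frac12$ and parameter $\mathrm it$. It diagonalizes $\psi$ on $L^2(\phi)$. The eigenfunctions are $h_k/\sqrt\phi$ with $|k|$ odd, and the eigenvalues have modulus at most $t^{|k|}$.

Let $e_1,\dots,e_{N'}$ be the eigenfunctions with $|k|=1$, and let $t_1\in(0,t]$ be their common eigenvalue. With $\omega=(\frac14+t^2)^{1/2}$, a Gaussian integral gives
$$\mathbb E_\phi[e_ix_i]=\Big(\frac{\sqrt{2\omega}}{\omega+1/2}\Big)^{N'/2+1}\ge1-\frac CN .$$
The functions $e_i-x_i$ are mutually orthogonal by parity, and their norms are at most $C/\sqrt N$. Hence $\psi-t_1\langle\Pi x,x'\rangle$ has operator norm at most $t^3+Ct/\sqrt N\le C/N$. The trace norm bound and (17) give
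$$\int\psi\,\tilde p\le Cr\log(2r)/N.$$
Together with (18), this proves the first assertion once $b_0$ is small enough.

**The second assertion.** Suppose $Nc\le1$ and $r^2<N/2$. Let $z$ and $z'$ be the sign vectors of $x$ and $x'$. By (2), $\mathbb E_p[zz'^\top]$ has rank at most $r^2$. Let $\Pi$ now project onto its kernel, and put $\psi=z^\top\Pi z'$. Then $\mathbb E_p\psi=0$ and $|\psi|\le N$. Each pair of signs has correlation at least $c/2$ under $\pi$, so $\mathbb E_\pi\psi\ge cN/4$.

Bonami's inequality for quadratic polynomials in independent signs gives $\|\psi\|_4\le3\|\psi\|_2\le3\sqrt N$. Since $\|\pi/\rho\|_2=(1-c^2)^{-N/2}\le C$, we get $\mathbb E_\pi\psi^2\le CN$. Using $|p-\pi|\le2\sqrt\pi\,|\sqrt p-\sqrt\pi|+(\sqrt p-\sqrt\pi)^2$, we conclude that
$$cN/4\le C\varepsilon\sqrt N+2N\varepsilon^2\le Cb_0\,cN .$$
This is false for small $b_0$. $\square$

### B.2. Proof of Lemma 5

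In the independent coordinates $z_\pm=(x_i\pm x_i')/\sqrt2$,
$$L_i^s=(1-c_i^2)^{-s/2}\exp\Big(\frac{sc_i\,z_+^2}{2(1+c_i)}-\frac{sc_i\,z_-^2}{2(1-c_i)}\Big).$$
For small $|b|$, the Hermite expansion
$$e^{bz^2/2}=(1-b)^{-1/2}\sum_{l\ge0}\Big(\frac b{1-b}\Big)^l\frac{\mathrm{He}_{2l}(z)}{2^l\,l!}$$
holds, and $\|\mathrm{He}_{2l}\|_2\le2^l\,l!$. For large $i$, the mean of $L_i^s$ is therefore $1+O(c_i^2)$. Its component in the Gaussian chaos of degree $2l\ge2$ has norm at most $(Cc_i)^l$. Being a polynomial of degree $2l$ in $(x_i,x_i')$, this component has rank at most $2l+1\le3^l$.

Multiplying over $i$ gives an orthogonal expansion $L^s=\sum_lK_l$ over multi-indices. The term $K_l$ has chaos degree $2|l|$ and rank at most $3^{|l|}$. Gaussian hypercontractivity [18, Chapter 5] states that $\|\sum_nf_n\|_q^2\le\sum_n(q-1)^n\|f_n\|_2^2$ when $f_n$ has chaos degree $n$. Since $\sum_ic_i^2<\infty$, every index set $\Lambda$ satisfies
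$$\Big\|\sum_{l\in\Lambda}K_l\Big\|_q^2\le C\sum_{l\in\Lambda}b^{2l},\qquad b_i=Ci^{-\alpha/2},\quad b^l=\prod_ib_i^{l_i}.$$

Put $\tau=2/(2\beta+1)\in(2/\alpha,2)$. For large $i_0$,
$$\sum_l3^{|l|}b^{\tau l}\le\prod_{i>i_0}(1-3b_i^\tau)^{-1}\le C .$$
This bounds $\|L^s\|_q$. Keeping the terms with $b^l\ge M^{-1/\tau}$ gives rank at most $CM$ and error at most $CM^{1/2-1/\tau}=CM^{-\beta}$. $\square$

### B.3. Proof of Lemma 6

Write $K=\langle f,f'\rangle$ in $\mathbb R^N$. Among linear changes of $f'$ with $\|\,|f'|\,\|_q=1$, choose one of largest absolute determinant, and change $f$ dually. The Lagrange condition is $\mathbb E_\phi[|f'|^{q-2}f'f'^\top]=I/N$. By Hölder's inequality,
$$|f(x)|^2/N=\mathbb E_\phi\big[|f'|^{q-2}K(x,\cdot)^2\big]\le\|K(x,\cdot)\|_q^2 .$$
Taking square roots and then the $L^q$ norm in $x$ proves the claim. $\square$

### B.4. Proof of Lemma 7

Put $N=kr$ and write $u'=cu+\sqrt{1-c^2}\,v$. Given $u$, the matrix $v$ is uniform on the unit sphere of $u^\perp$. Then
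$$r\|uu'^\top\|_F^2=c^2r\|uu^\top\|_F^2+2c\sqrt{1-c^2}\,r\langle uu^\top u,v\rangle+(1-c^2)\,r\|uv^\top\|_F^2 .$$

A standard Gaussian $k\times r$ matrix $Z$ satisfies $\mathbb E\|Z\|_{\rm op}^4\le Cr^2$, and its direction is independent of $\|Z\|_F$. Hence $\mathbb E\|u\|_{\rm op}^4\le C/k^2$.

The first term is at most $c^2r\|u\|_{\rm op}^2$, so its $L^2$ norm is at most $Cc^2r/k$. The second term has conditional $L^2$ norm at most $2|c|r\|u\|_{\rm op}^2/\sqrt{N-1}$. Its $L^2$ norm is thus at most $C|c|\sqrt r\,k^{-3/2}\le C(1+c^2r)/k$.

Finally, $r\|uv^\top\|_F^2=\langle v,\mathcal Av\rangle$ for the operator $\mathcal Av=r\,vu^\top u$. It satisfies
$$\operatorname{tr}\mathcal A=N,\qquad0\le\langle u,\mathcal Au\rangle\le r,\qquad\operatorname{tr}\mathcal A^2\le r^2k\|u\|_{\rm op}^2 .$$
The conditional mean of $\langle v,\mathcal Av\rangle$ is $(N-\langle u,\mathcal Au\rangle)/(N-1)=1+O(1/k)$. Its conditional variance is at most $2\operatorname{tr}\mathcal A^2/(N-1)^2\le C\|u\|_{\rm op}^2/k$. So $r\|uv^\top\|_F^2-1$ has $L^2$ norm at most $C/k$. Since $c^2\le c^2r/k$, the result follows. $\square$
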